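\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hh}{H_{\mathrm{h}}}
\newcommand{\lrb}{\ell_{\mathrm{rb}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}

\allowdisplaybreaks[2]

\begin{document}

\title{Non-Asymptotic Analysis of Privacy Amplification via a Two-Sided Leftover Hash Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper sharpens the hybrid bound of Watanabe and Hayashi for privacy amplification.
For a source on finite alphabets we define an explicit function $G$, and show that the average
variational distance of every universal$_2$ hash family with $N\ge2$ outputs lies between
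$G-3G'$ and $G$, evaluated at $\log N$. The resulting lower bound on the key length has no slack
parameter, and it subsumes the hybrid, exponential and smooth collision entropy bounds.
Averaged over the security parameter $\varepsilon\in(0,1)$, it is within $1.89$ bits of the optimal
key length of every source. Averaged over any interval $(0,\varepsilon)$, it is within $12.1$ bits of
the best bound that depends only on the unlabeled conditional distributions.
For i.i.d.\ sources with a conditional distribution that is not uniform on its support, a single formula gives the key
length of random binning up to $O(1)$, uniformly over all $\varepsilon<1/2$ for which the formula is non-negative.
At rates exceeding the critical rate by a fixed margin, the formula holds for every universal$_2$ family.
The two-sided lemma extends, with other constants, to finite-dimensional quantum side information.
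\end{abstract}

\section{Introduction}

Privacy amplification \cite{bbcm} turns a random variable $X$, about which an eavesdropper holds
information $Z$, into a key that is within variational distance $\varepsilon$ of an ideal one.
Its non-asymptotic analysis asks how long the key can be for a given source and a given $\varepsilon$.

The min-entropy bound \cite{renner-wolf} works well for large $\varepsilon$, and the exponential
bound \cite{hayashi} works well for small $\varepsilon$. Watanabe and Hayashi \cite{wh} joined the two
regimes by their hybrid bound. Yang, Schaefer and Poor \cite{ysp} refined it, and both bounds are
relaxations of the smooth collision entropy bound, which Regula and Tomamichel \cite{rt} extended to
quantum side information. Recently, Regula and Cheng \cite{rc} proved that this last bound gives the
distance of strongly $4$-universal hashing up to a factor of $3$. This determines the error exponent of
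random binning, which was also found in \cite{cglq}. A constant factor in $\varepsilon$, however, can be worth
$\Theta(\sqrt n)$ bits of key at block length $n$. The known estimates of the key length
\cite{wh,renes,rt} replace $\varepsilon$ by $\varepsilon\pm\eta$ and pay a multiple of $\log(1/\eta)$,
which leaves a gap of order $\log n$ even for fixed $\varepsilon$.

Our first purpose is to remove this loss. It arises because the above bounds add two error terms,
one from the likely outcomes and one from the fluctuation of the unlikely outcomes, although no
distinguisher can collect both in full. To collect the first term, it should accept only a small
fraction of the keys. To collect the second, it should accept half of them. We keep the accepted fraction
as a variable, and obtain a bound $G$ with no slack parameter, together with the lower bound $G-3G'$ for
every universal$_2$ family (Theorem~\ref{thm:main}). In contrast to a constant-factor estimate, the gap $3G'$ is of the size of the first-order effect
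of changing the key by a few bits. We call the inverse of $G$ the hybrid entropy.

Our second purpose is to see how much room is left. The mean of the hybrid entropy over
$\varepsilon\in(0,1)$ turns out to be exactly $H(X|Z)-\log(e/2)$, and no choice of hash functions gains more than
$1.89$ bits on this average (Theorem~\ref{thm:average}). On average over any interval $(0,\varepsilon)$, however short, no bound
that depends only on the unlabeled conditional distributions gains more than $12.1$ bits over its positive part
(Theorem~\ref{thm:optimal}). For i.i.d.\ sources with a conditional distribution that is not uniform on its support, the latter gain is bounded
at each $\varepsilon<1/2$. Here we obtain one formula for the key length of random binning that is accurate to $O(1)$
whenever it is non-negative, from the Gaussian regime to the large deviation regime (Theorem~\ref{thm:iid}).

Section~\ref{sec:prelim} fixes the notation and recalls the earlier bounds.
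Section~\ref{sec:bound} presents the new bound, and Section~\ref{sec:optimal} studies its optimality.
Section~\ref{sec:iid} evaluates it for i.i.d.\ sources. Section~\ref{sec:quantum} extends the two-sided
lemma to quantum side information.

\section{Preliminaries}
\label{sec:prelim}

This section states the problem and the bounds with which we compare ours. Our proofs do not rely on these bounds.
Alphabets are finite, logarithms are natural, and $[a]_+=\max\{a,0\}$.

\subsection{Problem Formulation}

Let $P=P_{XZ}$ be a probability distribution with $P_Z>0$, and write $p_z=P_{X|Z}(\cdot|z)$.
For $f:\cX\to\cS$ with $N=|\cS|$, the variational distance of $(f(X),Z)$ from a uniform key independent of $Z$ is
\[
d(f|P)=\sum_zP_Z(z)\,d(f|p_z),\qquad d(f|p)=\sum_{s\in\cS}\Big[p(f^{-1}(s))-\frac1N\Big]_+ .
\]
For $0<\varepsilon<1$, the optimal key length $\ell(P,\varepsilon)$ is the largest $\log N$ such that
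$d(f|P)\le\varepsilon$ for some $f$.

A random function $F$ is universal$_2$ if $\Pr\{F(x)=F(x')\}\le1/N$ for all $x\ne x'$.
A universal$_2$ ensemble $\mathbf F$ consists of one such function $F_N$ for each $N\ge1$, and its key length is
\[
\ell_{\mathbf F}(P,\varepsilon)=\max\{\log N:\E\,d(F_N|P)\le\varepsilon\}\le\ell(P,\varepsilon).
\]
We write $\lrb$ for the key length of random binning, in which the values $F(x)$ are independent and uniform.

\subsection{Hybrid Bound and Exponential Bound}

For a distribution $R_Z>0$, let
\begin{align*}
H_{1+\theta}(P|R_Z)&=-\frac1\theta\log\sum_{x,z}P(x,z)^{1+\theta}R_Z(z)^{-\theta},\\
H_{\mathrm s}^\varepsilon(P|R_Z)&=\sup\Big\{r:P\Big\{-\log\frac{P(x,z)}{R_Z(z)}\le r\Big\}\le\varepsilon\Big\},\\
\phi(\rho)&=\log\sum_zP_Z(z)\Big(\sum_xp_z(x)^{\frac1{1-\rho}}\Big)^{1-\rho}.
\end{align*}

\begin{theorem}[{\cite[Theorem 6]{wh}}]
\label{thm:wh}
For $0<\eta\le\varepsilon$, $0\le\theta\le1$ and every $R_Z$,
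\begin{equation}
\ell(P,\varepsilon)\ge\theta H_{1+\theta}(P|R_Z)+(1-\theta)H_{\mathrm s}^{\varepsilon-\eta}(P|R_Z)+\log4\eta^2-1 .
\label{eq:wh}
\end{equation}
\end{theorem}

\begin{theorem}[\cite{hayashi}]
\label{thm:exp}
For universal$_2$ $F$ and $0<\rho\le1/2$, we have $\E\,d(F|P)\le\frac32N^\rho e^{\phi(\rho)}$.
\end{theorem}

\subsection{Smooth Collision Entropy Bound}

Optimizing the smoothing in the leftover hash lemma gives $\E\,d(F|P)\le K(\log N)$, where
\begin{equation}
K(t)=\sum_zP_Z(z)\min_{0\le\bar p\le p_z}\Big\{\|p_z-\bar p\|_1+\frac12e^{t/2}\|\bar p\|_2\Big\}.
\label{eq:K}
\end{equation}
This is the classical case of the bound in \cite{rt,rc}. By the Cauchy--Schwarz inequality,
\begin{equation}
K(t)\le\|P-\bar P\|_1+\frac12\Big(e^t\sum_{x,z}\frac{\bar P(x,z)^2}{R_Z(z)}\Big)^{1/2}
\label{eq:K-relaxed}
\end{equation}
for all $0\le\bar P\le P$ and all $R_Z$. The choice $\bar P=\min\{P,\gamma R_Z\}$ gives \cite[Lemma 2]{ysp}.

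\section{Hybrid Entropy Bound}
\label{sec:bound}

In this section we introduce the function $G$ and prove the two-sided lemma.

\begin{definition}
For a distribution $p$ on $\cX$ and $t\in\mathbb R$, let
\begin{equation}
g(t|p)=\max_{c\in[0,1]^{\cX}}\frac{\sum_xp(x)c(x)}{1+e^{-t}\sum_xc(x)^2},\qquad
G(t)=\sum_zP_Z(z)\,g(t|p_z).
\label{eq:g}
\end{equation}
The hybrid entropy $\Hh^\varepsilon(P)$ is the solution $t$ of $G(t)=\varepsilon$.
\end{definition}

The next lemma shows that this solution is unique, and it reduces (\ref{eq:g}) to a scalar equation. Let
\[
h(r)=r/4\quad(0\le r\le2),\qquad h(r)=1-1/r\quad(r\ge2).
\]

\begin{lemma}
\label{lem:g}
The function $g(\cdot|p)$ is a continuously differentiable increasing bijection from $\mathbb R$ onto $(0,1)$.
Its value $\kappa=g(t|p)$ is the unique positive solution of
\begin{equation}
\kappa=\sum_xp(x)\,h\big(e^tp(x)/\kappa\big).
\label{eq:fixed}
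\end{equation}
The set $\cT=\{x:e^tp(x)\ge2\kappa\}$ grows with $t$. With
\[
\tau_1=e^{-t}|\cT|,\qquad\tau_2=\frac{e^t}{4\kappa^2}\sum_{x\notin\cT}p(x)^2,\qquad\tau=\tau_1+\tau_2,
\]
we have
\begin{equation}
p(\cT)=\kappa(1+\tau_1-\tau_2),\qquad\tau\le1,\qquad g'(t|p)=\frac{\kappa\tau}{1+\tau}.
\label{eq:identities}
\end{equation}
The vector $c(x)=\min\{1,e^tp(x)/(2\kappa)\}$ satisfies $\|c\|_2^2=e^t\tau$ and $\sum_xp(x)c(x)=\kappa(1+\tau)$.
Finally, the distribution with distribution function $g(\cdot|p)$ has mean $H(p)-\log(e/2)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:g}.
\end{IEEEproof}

\begin{theorem}[Two-sided leftover hash lemma]
\label{thm:main}
For every source $P$, every universal$_2$ $F$ with $N\ge2$ outputs, and every $t\le\log N$,
\begin{equation}
G(t)-3G'(t)\ \le\ \E\,d(F|P)\ \le\ G(\log(N-1)).
\label{eq:main}
\end{equation}
Consequently, for every universal$_2$ ensemble and every $0<\varepsilon<1$,
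\begin{equation}
\ell(P,\varepsilon)\ge\ell_{\mathbf F}(P,\varepsilon)\ge\Hh^\varepsilon(P).
\label{eq:length}
\end{equation}
\end{theorem}

\begin{IEEEproof}
It suffices to prove (\ref{eq:main}) for a single $p=p_z$. Let $U$ be uniform on $\cS$ and independent of $F$, and put
\[
B_x=\mathbf 1[F(x)=U],\qquad\xi_x=NB_x-1 .
\]
Then $\E\xi_x=0$, $\E\xi_x^2=N-1$, and $\E\xi_x\xi_{x'}\le0$ for $x\ne x'$. We have
\begin{equation}
\E\,d(F|p)=\E\Big[\sum_xp(x)\xi_x\Big]_+,\qquad
\E\Big(\sum_xw(x)\xi_x\Big)^2\le(N-1)\|w\|_2^2\quad\text{for }w\ge0 .
\label{eq:basic}
\end{equation}

For the upper bound, let $I$ be the indicator of $\sum_xp(x)\xi_x>0$. This sum has mean zero, so $\pi=\E I<1$.
Put $w(x)=[\E I\xi_x]_+$. Since $\E I\xi_x=\E[I|B_x=1]-\pi$, we have $w\le1-\pi$.
By (\ref{eq:basic}) and the Cauchy--Schwarz inequality,
\[
\|w\|_2^2=\E\Big[(I-\pi)\sum_xw(x)\xi_x\Big]\le\sqrt{\pi(1-\pi)(N-1)}\,\|w\|_2 .
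\]
Thus $c=w/(1-\pi)$ belongs to $[0,1]^{\cX}$ and satisfies $1+\|c\|_2^2/(N-1)\le1/(1-\pi)$. Therefore
\[
\E\,d(F|p)=\sum_xp(x)\,\E I\xi_x\le(1-\pi)\sum_xp(x)c(x)\le g(\log(N-1)|p).
\]
To get (\ref{eq:length}), take $N=\lfloor e^{\Hh^\varepsilon(P)}\rfloor+1$. If $N=1$, the distance is zero.

For the lower bound, take any sets $\cT\subset\cT'\subset\cX$. Now let $I=\mathbf 1[U\in F(\cT)]$, so that
$\pi=\E I\le|\cT|/N$. We have $\E I\xi_x=1-\pi$ on $\cT$ and $\E I\xi_x\ge-\pi$ on $\cT'\setminus\cT$.
We bound the sum over $x\notin\cT'$ by (\ref{eq:basic}) and the Cauchy--Schwarz inequality, and obtain
\begin{equation}
\E\,d(F|p)\ge\sum_xp(x)\,\E I\xi_x\ge p(\cT)-\frac{|\cT|}Np(\cT')-\Big(|\cT|\sum_{x\notin\cT'}p(x)^2\Big)^{1/2}.
\label{eq:converse}
\end{equation}
Let $\cT=\cT'$ be the set in Lemma~\ref{lem:g}. Then $|\cT|/N\le\tau_1$, and
\begin{equation}
p(\cT)(1-\tau_1)=\kappa(1-\tau_1^2-\tau_2+\tau_1\tau_2)\ge\kappa(1-\tau).
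\label{eq:heavy}
\end{equation}
The square root in (\ref{eq:converse}) equals $2\kappa\sqrt{\tau_1\tau_2}\le\kappa\tau$. Since the distance is non-negative,
\[
\E\,d(F|p)\ge\kappa[1-2\tau]_+\ge\kappa\,\frac{1-2\tau}{1+\tau}=g(t|p)-3g'(t|p).
\]
\end{IEEEproof}

\begin{corollary}
\label{cor:compare}
For all $t$ and $0<\rho\le1/2$,
\[
G(t)\le K(t),\qquad G(t)\le\rho^\rho(1-\rho)^{1-\rho}e^{\rho t+\phi(\rho)}.
\]
Moreover, $\Hh^\varepsilon(P)$ exceeds the right-hand side of (\ref{eq:wh}) by at least $1$, for all $\eta$, $\theta$ and $R_Z$.
\end{corollary}
\begin{IEEEproof}
For $0\le\bar p\le p$, the numerator in (\ref{eq:g}) is at most $\|p-\bar p\|_1+\|\bar p\|_2\|c\|_2$, and the denominator is at least
$\max\{1,2e^{-t/2}\|c\|_2\}$. This gives $G\le K$.

With $\theta=\rho/(1-\rho)$, the ratio $h(r)/r^\theta$ attains its maximum $\theta^\theta(1+\theta)^{-1-\theta}$ at $r=1+1/\theta$.
Hence (\ref{eq:fixed}) gives $\kappa^{1+\theta}\le\theta^\theta(1+\theta)^{-1-\theta}e^{\theta t}\sum_xp(x)^{1+\theta}$.
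Raising this to the power $1-\rho$ and averaging over $z$ gives the second inequality.

For the last claim, take $r<H_{\mathrm s}^{\varepsilon-\eta}(P|R_Z)$ and, as in \cite{wh}, $\bar P=P\,\mathbf 1[P<e^{-r}R_Z]$.
Then (\ref{eq:K-relaxed}) gives
$G(t)\le\varepsilon-\eta+\frac12\exp\{(t-\theta H_{1+\theta}(P|R_Z)-(1-\theta)r)/2\}$.
Choose $t$ so that the last term is $\eta$, and let $r$ increase to $H_{\mathrm s}^{\varepsilon-\eta}(P|R_Z)$.
\end{IEEEproof}

Thus one quantity subsumes Theorems~\ref{thm:wh} and \ref{thm:exp}, whereas \cite{wh} recovers only a weakened form of
Theorem~\ref{thm:exp} from (\ref{eq:wh}). Section~\ref{sec:example} shows that the gain in key length over $K$ is unbounded.

\begin{remark}
Regula and Cheng \cite{rc} express the leftover hash lemma through tests with a quadratic constraint.
In our notation their constraints are $w\le1$ and $\|w\|_2^2\le N/4$. The new step in the upper bound is to keep
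the dependence of both constraints on $\pi$, in the spirit of Scarf's mean--variance bound \cite{scarf}.
For earlier converses that isolate the likely outcomes, under stronger assumptions on the hash family, see \cite{hw,sgc}.
\end{remark}

\section{Optimality of the Bound}
\label{sec:optimal}

In this section we compare (\ref{eq:length}) with arbitrary hash functions, for an arbitrary source.

\subsection{Comparison with the Optimal Key Length}

\begin{theorem}
\label{thm:average}
For every source $P$,
\[
\int_0^1\Hh^\varepsilon(P)\,d\varepsilon=H(X|Z)-\log\frac e2,\qquad
\int_0^1\big|\ell(P,\varepsilon)-\Hh^\varepsilon(P)\big|\,d\varepsilon\le2-\log2 .
\]
The last constant is less than $1.89$ bits.
\end{theorem}
\begin{IEEEproof}
The integral of a quantile function is the mean, so the identity follows from the last assertion of Lemma~\ref{lem:g}.
Next we use the min-entropy converse \cite{renner-wolf,ysp,renes}. Since $a\mapsto[a-1/N]_+$ is superadditive on $[0,\infty)$, every $f$ satisfies
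\[
d(f|P)\ge\sum_{x,z}P_Z(z)\Big[p_z(x)-\frac1N\Big]_+=\Pr\{-\log p_Z(X)+W\le\log N\},
\]
where $W$ is an independent exponential variable of mean $1$. So $\ell(P,\varepsilon)$ is at most the
$\varepsilon$-quantile of $-\log p_Z(X)+W$, and $\int_0^1\ell(P,\varepsilon)\,d\varepsilon\le H(X|Z)+1$.
The claim follows because $\ell\ge\Hh^\varepsilon$.
\end{IEEEproof}

\subsection{Comparison with Other Entropic Bounds}

Theorem~\ref{thm:average} gives little weight to small $\varepsilon$. In that range, a function tailored to the
source can be much better than random binning, for example when $Z$ is constant \cite{hayashi}. We show that entropies cannot certify such a gain.

\begin{definition}
Two sources, possibly on different alphabets, are equivalent if the decreasing list of the positive
values of $p_Z$ has the same distribution under both. Let
\[
\ell_*(P,\varepsilon)=\inf\{\ell(P',\varepsilon):P'\text{ is equivalent to }P\}.
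\]
\end{definition}

The quantities $H_{1+\theta}(P|P_Z)$, $H_{\mathrm s}^\varepsilon(P|P_Z)$, $\phi$, $K$ and $G$ agree on equivalent sources.
Any general lower bound on $\ell$ built from quantities with this property is at most $\ell_*$.
In particular, $\ell_*\ge[\Hh^\varepsilon]_+$.

\begin{lemma}
\label{lem:star}
Let $\underline G=\max\{G-2G',\,G/24\}$. If $\underline G(t)>\varepsilon$, then both $\ell_*(P,\varepsilon)$ and
$\lrb(P,\varepsilon)$ are at most $[t]_+$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:star}.
\end{IEEEproof}

\begin{theorem}
\label{thm:optimal}
For every source $P$ and every $0<\varepsilon<1$,
\[
\frac1\varepsilon\int_0^\varepsilon\big|\ell_*(P,\delta)-[\Hh^\delta(P)]_+\big|\,d\delta\le2+2\log24 ,
\]
which is less than $12.1$ bits. The same holds with $\lrb$ in place of $\ell_*$.
\end{theorem}
\begin{IEEEproof}
The integral is the area of the set of $(t,\delta)$ with $0<\delta<\varepsilon$ and $[\Hh^\delta(P)]_+<t<\ell_*(P,\delta)$.
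By Lemma~\ref{lem:star}, these points satisfy $\underline G(t)\le\delta<\min\{G(t),\varepsilon\}$.
Consider the section at a fixed $t$. If $G\le\varepsilon$, its length is at most $2G'$.
If $G>\varepsilon$, its length is at most $[\varepsilon-G+2G']_+\le2\varepsilon G'/G$, since $2G'\le G$ by (\ref{eq:identities}).
If $G\ge24\varepsilon$, it is empty. Integration over $t$ gives $2\varepsilon+2\varepsilon\log24$.
The argument for $\lrb$ is identical.
\end{IEEEproof}

\section{Calculation for I.I.D. Sources}
\label{sec:iid}

In this section we consider $P^n$, and we allow $\varepsilon$ to depend on $n$.

\subsection{Uniform Approximation}

Let $\Phi$ be the standard Gaussian distribution function. For $0<\varepsilon<1/2$, put
\[
y=-\Phi^{-1}(\varepsilon),\qquad t_0=\max_{0<\rho\le1/2}\frac{-n\phi(\rho)-y^2/2}\rho,
\]
where $\phi$ is that of the single-letter source $P$. Let $\rho_*$ be the maximizer, and define
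\begin{equation}
L_n(\varepsilon)=t_0+\log\frac{1-2\rho_*+n^{-1/2}}{1+y}.
\label{eq:L}
\end{equation}
We call $P$ non-singular if $p_z$ is not uniform on its support for at least one $z$. We write $G_n$ for the function $G$ of $P^n$.

\begin{lemma}
\label{lem:iid}
Let $P$ be non-singular. There are constants $C_0$ and $n_0$, depending only on $P$, with the following property.
If $n\ge n_0$, $0<\varepsilon<1/2$ and $L_n(\varepsilon)\ge0$, then there is $\omega\in(0,\rho_*+C_0n^{-1/2}]$ such that
\[
\Big|\log\frac{G_n(L_n(\varepsilon)+u)}\varepsilon-\omega u\Big|\le C_0\,\omega\qquad\text{for all }|u|\le\log n .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:iid}.
\end{IEEEproof}

\begin{theorem}
\label{thm:iid}
Let $P$ be non-singular, and let $n\ge1$ and $0<\varepsilon<1/2$ satisfy $L_n(\varepsilon)\ge0$.
\begin{enumerate}
\item Each of $\Hh^\varepsilon(P^n)$, $\ell_*(P^n,\varepsilon)$ and $\lrb(P^n,\varepsilon)$ differs from $L_n(\varepsilon)$
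by at most a constant $C$ that depends only on $P$. In particular, $\ell(P^n,\varepsilon)\ge L_n(\varepsilon)-C$.
\item If $\rho_*\le1/2-\delta$ with $\delta>0$, then every universal$_2$ ensemble satisfies
$|\ell_{\mathbf F}(P^n,\varepsilon)-L_n(\varepsilon)|\le C_\delta$, where $C_\delta$ depends only on $P$ and $\delta$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For bounded $n$, the condition $L_n\ge0$ keeps $\varepsilon$ away from $0$, and all the quantities are bounded. So we may assume that $n$ is large.

Lemma~\ref{lem:iid} gives $|\Hh^\varepsilon(P^n)-L_n|\le C_0$. Inserting the vector $c$ of Lemma~\ref{lem:g} into (\ref{eq:g}) at $t+1$ gives
\[
g(t+1|p)-g(t|p)\ge\frac{\kappa\tau(1-1/e)}{1+\tau/e}\ge\frac12g'(t|p).
\]
Together with Lemma~\ref{lem:iid}, this shows that $G_n'/G_n\le C_1\omega$ at $L_n+u$ for $|u|\le\log n-1$, where $C_1$ depends only on $P$.
Since $\max\{1-2a,1/24\}\ge e^{-7a}$ for $a\ge0$, we get
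$\underline G_n(L_n+u)\ge\varepsilon e^{\omega(u-C_0-7C_1)}$.
Part 1 follows from (\ref{eq:length}) and Lemma~\ref{lem:star} with $u=C_0+7C_1+1$.

In part 2, only the upper bound on $\ell_{\mathbf F}$ remains. If $C_1\omega\le1/6$, then $G_n-3G_n'\ge G_ne^{-6C_1\omega}$,
and the same argument applies with the lower bound in (\ref{eq:main}).

Otherwise, $1/(6C_1)<\omega\le(1-\delta)/2$. Fix $p$ and $t_1\le t_2\le t_3\le\log N$, and let $\kappa_i$ and $\cT_i$ be given by
Lemma~\ref{lem:g} at $t_i$. By (\ref{eq:identities}),
\[
|\cT_i|\le e^{t_i},\qquad p(\cT_i)\le2\kappa_i,\qquad\sum_{x\notin\cT_i}p(x)^2\le4\kappa_i^2e^{-t_i}.
\]
The first inequality of Corollary~\ref{cor:compare}, with $\bar p$ the restriction of $p$ to the complement of $\cT_2$, gives
$\kappa_1\le p(\cT_2)+e^{(t_1-t_2)/2}\kappa_2$. We apply (\ref{eq:converse}) to $\cT_2\subset\cT_3$ and average over $z^n$:
\[
\E\,d(F|P^n)\ge G_n(t_1)-e^{(t_1-t_2)/2}G_n(t_2)-4e^{(t_2-t_3)/2}G_n(t_3).
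\]
Put $t_i=L_n+u_i$. For $u_1=C_0+6C_1\log3$, the first term is at least $3\varepsilon$.
The two subtracted terms are at most $\varepsilon e^{(C_0+u_1-\delta u_2)/2}$ and $4\varepsilon e^{(C_0+u_2-\delta u_3)/2}$.
Choose the constant $u_2$, and then $u_3$, so that each is at most $\varepsilon/2$.
Then $\E\,d(F|P^n)\ge2\varepsilon$ whenever $\log N\ge L_n+u_3$.
\end{IEEEproof}

For fixed $\varepsilon$, we have $\rho_*=\Theta(n^{-1/2})$, and a Taylor expansion of $\phi$ gives
\begin{equation}
L_n(\varepsilon)=nH(X|Z)+\sqrt{nV(X|Z)}\,\Phi^{-1}(\varepsilon)+O(1),
\label{eq:gauss}
\end{equation}
where $V(X|Z)=\Var[\log p_Z(X)]$. At a fixed rate between the critical rate $-\phi'(1/2)$ and $H(X|Z)$, the formula corresponds to
the exponent of \cite{hayashi} with the prefactor $n^{-(1-\rho_*)/2}$. It also covers all moderate deviations, the
transition at the critical rate, and the rates below it.

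\begin{remark}
Yassaee \cite{yassaee} found the same fixed-rate prefactor for soft covering, and Appendix~\ref{app:iid} uses his change of measure.
Constant-factor estimates do not suffice here, because Lemma~\ref{lem:iid} needs a relative error $O(\rho_*+n^{-1/2})$.
An approximation that unifies the regimes of channel coding is given in \cite{smg}.
Part 2 cannot hold for all sources and rates, since a strongly universal$_2$ ensemble can have a larger exponent than random binning \cite{cglq}.
\end{remark}

\subsection{Binary Symmetric Source}
\label{sec:example}

As in \cite{wh}, let $X$ be a uniform bit observed through a binary symmetric channel with crossover probability
$0<q<1/2$. Put $b_k=q^k(1-q)^{n-k}$. By (\ref{eq:fixed}),
\[
\Hh^\varepsilon(P^n)=v+\log\varepsilon,\qquad\text{where }v\text{ solves }\sum_{k=0}^n\binom nkb_k\,h(b_ke^v)=\varepsilon .
\]

Fix $\varepsilon<1/2$, and let $\mathcal B$ be the smallest Hamming ball around $z^n$ with $p_{z^n}(\mathcal B)>\varepsilon$.
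By the Berry--Esseen theorem, its radius $k$ satisfies $-\log b_k=L_n(\varepsilon)+O(1)$, in view of (\ref{eq:gauss}).
Since $k/n\to q<1/2$, we have $|\mathcal B|=O(\binom nk)=O(n^{-1/2}/b_k)$.
If $e^t\ge4|\mathcal B|$, then $\frac12e^{t/2}\|\bar p\|_2\ge\bar p(\mathcal B)$ for every $\bar p$, so that $K(t)>\varepsilon$.
Therefore the bound (\ref{eq:K}), and with it Theorem~\ref{thm:wh} and \cite[Lemma 2]{ysp}, certifies a key length of at most
\[
\Hh^\varepsilon(P^n)-\tfrac12\log n+O(1).
\]

\section{Quantum Side Information}
\label{sec:quantum}

In this section the eavesdropper holds a finite-dimensional system $E$. Let
$\varrho=\sum_x|x\rangle\langle x|\otimes\varrho_x$ be a state, and restrict $E$ to the support of $\varrho_E=\sum_x\varrho_x$. Put
\[
d(f|\varrho)=\frac12\sum_s\Big\|\sum_{x\in f^{-1}(s)}\varrho_x-\frac{\varrho_E}N\Big\|_1 .
\]

\begin{definition}
With $\Pi$ and $C_x$ ranging over Hermitian operators on $E$, let
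\begin{equation}
G(t)=\max\Big\{\sum_x\Tr\varrho_xC_x:\ C_x\le1-\Pi,\ \ e^{-t}\sum_xC_x^2\le\Pi-\Pi^2\Big\}.
\label{eq:sdp}
\end{equation}
\end{definition}

For diagonal $\varrho_x$ this agrees with (\ref{eq:g}). Indeed, taking diagonal parts preserves the constraints,
and the substitution $C_x=(1-\pi)c(x)$ turns each scalar problem into (\ref{eq:g}).
In general, (\ref{eq:sdp}) is at most the bound of \cite{rt,rc}, because $0\le[C_x]_+\le1$ and $\sum_x[C_x]_+^2\le e^t/4$.

\begin{theorem}
\label{thm:quantum}
The function $G$ is concave in $e^t$. Let $G'$ be its left derivative in $t$. For every universal$_2$ $F$ with $N\ge2$ outputs and every $t\le\log N$,
\[
G(t)-13G'(t)\le\E\,d(F|\varrho)\le G(\log(2N-2))\le G(\log N)+G'(\log N).
\]
If all collision probabilities equal $1/N$, then $\E\,d(F|\varrho)\le G(\log(N-1))$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:quantum}.
\end{IEEEproof}

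\section{Conclusions}

We have replaced the hybrid bound by the bound $\ell\ge\Hh^\varepsilon$, which has no slack parameter and comes with a
converse for every universal$_2$ family. For an arbitrary classical source, it is optimal up to an absolute constant in the
averaged senses of Theorems~\ref{thm:average} and \ref{thm:optimal}. For non-singular i.i.d.\ sources, it gives the key length of
random binning up to $O(1)$ throughout the range of Theorem~\ref{thm:iid}.

Theorem~\ref{thm:iid} does not bound from above the key length of a function tailored to the source, and we leave open
for which sources such a function beats (\ref{eq:L}) at small $\varepsilon$. We also leave open the evaluation of (\ref{eq:sdp}) up to $O(1)$ bits for i.i.d.\ quantum states.

\appendices

\section{Proof of Lemma \ref{lem:g}}
\label{app:g}

For $\kappa>0$, clearing the denominator in (\ref{eq:g}) shows that $g(t|p)\le\kappa$ if and only if
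\[
\sum_x\max_{0\le c\le1}\{p(x)c-\kappa e^{-t}c^2\}\le\kappa .
\]
Each maximum equals $p(x)h(e^tp(x)/\kappa)$. The sum is continuous and decreasing in $\kappa$, which proves (\ref{eq:fixed}).

The function $v\mapsto h(e^v)$ is the distribution function of the Laplace density $\frac12e^{-|v-\log2|}$.
Hence $\Lambda(v)=\sum_xp(x)h(p(x)e^v)$ is a distribution function with a continuous positive density and with mean $H(p)+\log2$.
Equation (\ref{eq:fixed}) reads $\kappa=\Lambda(t-\log\kappa)$, that is,
\begin{equation}
t=\Lambda^{-1}(\kappa)+\log\kappa .
\label{eq:inverse}
\end{equation}
So $g(\cdot|p)$ is a continuously differentiable increasing bijection onto $(0,1)$. Integrating (\ref{eq:inverse}) over $\kappa\in(0,1)$ gives the mean $H(p)+\log2-1$.
The number $v=t-\log\kappa=\Lambda^{-1}(\kappa)$ increases with $t$, and hence so does $\cT=\{x:p(x)e^v\ge2\}$.

Splitting the sum at $\cT$ gives
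\[
\kappa=\Lambda(v)=p(\cT)-\kappa\tau_1+\kappa\tau_2,\qquad\Lambda'(v)=\kappa\tau .
\]
The first relation is the first claim in (\ref{eq:identities}). With $p(\cT)\ge2\kappa\tau_1$, it implies $\tau\le1$.
The second relation and (\ref{eq:inverse}) give $dt/d\kappa=(1+\tau)/(\kappa\tau)$.
Finally, $\|c\|_2^2=e^t(\tau_1+\tau_2)$ and $\sum_xp(x)c(x)=p(\cT)+2\kappa\tau_2=\kappa(1+\tau)$.
\hfill\IEEEQED

\section{Proof of Lemma \ref{lem:star}}
\label{app:star}

Let $N\ge\max\{2,e^t\}$, and let the values $F(x)$ be i.i.d.\ with an arbitrary distribution $q$ on $\cS$. We first show that
\begin{equation}
\E\,d(F|P)\ge\underline G(t).
\label{eq:iid-hash}
\end{equation}
Fix $p=p_z$ and use the notation of Lemma~\ref{lem:g}.

The probability $\alpha_s=\Pr\{s\in F(\cT)\}=1-(1-q(s))^{|\cT|}$ is non-decreasing in $q(s)$.
Chebyshev's sum inequality gives $\sum_s\alpha_sq(s)\ge\sum_s\alpha_s/N$, and we also have $\sum_s\alpha_s\le|\cT|$.
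Keeping only the keys in $F(\cT)$ and using (\ref{eq:heavy}), we get
\[
\E\,d(F|p)\ge p(\cT)+\sum_s\alpha_s\Big((1-p(\cT))q(s)-\frac1N\Big)\ge p(\cT)(1-\tau_1)\ge\kappa(1-\tau)\ge g-2g'.
\]

Next suppose that $q$ is uniform, so that the $\xi_x$ are independent. We use a truncated linear test, as in \cite{hm,rc}.
Let $W=\sum_xc(x)\xi_x/N$, and let $\psi(w)$ be $w/3$ clipped to $[-1,1]$.
The variable $W_x=W-c(x)\xi_x/N$ has mean zero and variance at most $\tau$, so $\Pr\{|W_x|\le2\}\ge1-\tau/4$.
Since $\psi$ is non-decreasing,
\[
\E\,\xi_x\psi(W)=\Big(1-\frac1N\Big)\E\Big[\psi\Big(W_x+c(x)-\frac{c(x)}N\Big)-\psi\Big(W_x-\frac{c(x)}N\Big)\Big]
\ge\frac{c(x)}6\Big(1-\frac\tau4\Big).
\]
Thus $2\,\E\,d(F|p)=\E|\sum_xp(x)\xi_x|\ge\kappa(1+\tau)(1-\tau/4)/6\ge\kappa/6$.

For general $q$, let $\Delta$ be the variational distance of $q$ from the uniform distribution.
By convexity, $\Delta\le\E\,d(F|p)$. Couple $F$ with a random binning $F'$ so that $\Pr\{F(x)\ne F'(x)\}=\Delta$ for each $x$. Then
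\[
\kappa/12\le\E\,d(F'|p)\le\E\,d(F|p)+\Delta\le2\,\E\,d(F|p).
\]
Averaging over $z$ proves (\ref{eq:iid-hash}), and hence the claim about $\lrb$.

For $\ell_*$, we place the source at random in a large alphabet, as is usual in lower bounds for extractors \cite{rts}.
Let $\iota$ be a uniformly random injection from $\cX$ to $\{1,\dots,D\}$, independent of $(X,Z)$.
The source $P'$ with $X'=\iota(X)$ and $Z'=(Z,\iota)$ is equivalent to $P$, and every $f$ satisfies $d(f|P')=\E\,d(f\circ\iota|P)$.
The law of $\iota$ is within variational distance $|\cX|^2/D$ of that of a uniformly random function, and for the latter the values
$f(\iota(x))$ are i.i.d. Hence $d(f|P')\ge\underline G(t)-|\cX|^2/D$ for every $f$ with $N\ge\max\{2,e^t\}$ outputs.
For large $D$ this exceeds $\varepsilon$, so $\ell(P',\varepsilon)\le[t]_+$.
\hfill\IEEEQED

\section{Proof of Lemma \ref{lem:iid}}
\label{app:iid}

Throughout, $n$ is large and implied constants depend only on $P$. We write $a\asymp b$ if $a/b$ lies between two positive constants.
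We use the Berry--Esseen theorem in the following form. For a sum of $n$ independent uniformly bounded variables with variance $\asymp n$,
the expectation of a function of total variation $O(1)$ is within $O(n^{-1/2})$ of its value under the Gaussian law with the same mean and variance.

\subsection{Change of Measure}

Write $\rho=\rho_*$, $\theta=\rho/(1-\rho)$ and $\lambda(z)=\log\sum_xp_z(x)^{1+\theta}$, and define
\[
Q(z)=P_Z(z)e^{(1-\rho)\lambda(z)-\phi(\rho)},\qquad Q(x|z)=p_z(x)^{1+\theta}e^{-\lambda(z)}.
\]
Expectations are taken under $Q^n$ unless stated otherwise. Let $j=-\log Q(X|Z)$ and $\sigma^2=\Var j$, and let $J$ be the sum of the $n$ copies of $j$.
Differentiation gives
\[
\phi'(\rho)=-\E j,\qquad\phi''(\rho)=\sigma^2+\theta\,\E\Var(j|Z).
\]
By non-singularity, $\sigma^2$ and $\phi''$ are $\asymp1$ uniformly on $[0,1/2]$.
The derivative of the function maximized in $t_0$ has the sign of $y^2/2-n(\rho\phi'-\phi)$, and $\rho\phi'-\phi=\int_0^\rho r\phi''(r)\,dr$.
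If $\rho<1/2$, it follows that
\begin{equation}
t_0=\E J,\qquad y'\asymp y,\qquad|y'-y|=O(\rho y),\qquad\text{where }y'=\rho\sigma\sqrt n .
\label{eq:saddle}
\end{equation}
If $\rho=1/2$, then $t_0\le\E J$ and $y\asymp\sqrt n$, where the upper bound on $y$ comes from $L_n\ge0$.

Let $m(y)=e^{y^2/2}\Phi(-y)$ and $\beta=-(\log m)'$. We use the standard properties of Mills' ratio:
$m(y)\asymp\beta(y)\asymp1/(1+y)$ for $y\ge0$, and $0<(\log m)''<1$ on $\mathbb R$.

Put $t=L_n+u=t_0+s$, so that $s=O(\log n)$. Define
\[
k(v)=e^{-\rho v}h(e^{(1-\rho)v}),\qquad a(v)=\E[k(v-J)\mid Z^n=z^n].
\]
If $\kappa=\exp\{\rho t+(1-\rho)\sum_i\lambda(z_i)\}A^{1-\rho}$ and $p=p_{z^n}$, then
$e^tp(x^n)/\kappa=e^{(1-\rho)(t-\log A-J)}$, and
\begin{equation}
\frac1\kappa\sum_{x^n}p(x^n)\,h\big(e^tp(x^n)/\kappa\big)=\frac{a(t-\log A)}A .
\label{eq:ratio}
\end{equation}
The ratio (\ref{eq:ratio}) therefore decreases in $A$. From now on, $A=A(z^n)$ is the point where it equals $1$.
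By (\ref{eq:fixed}) and $\rho t_0+n\phi(\rho)=-y^2/2$,
\begin{equation}
\frac{G_n(t)}\varepsilon=\frac{e^{\rho s}\,\E A^{1-\rho}}{m(y)} .
\label{eq:tilted}
\end{equation}

The function $k$ is log-concave, and it lies between $\bar k/4$ and $\bar k$, where $\bar k(v)=\min\{e^{-\rho v},e^{(1-2\rho)v}\}\le1$.
So $k$ has total variation at most $2$, and $A\le1$.
Fix $z_0$ such that $p_{z_0}$ is not uniform on its support. Call $z^n$ typical if $z_0$ occurs in it at least $nQ(z_0)/2$ times.
The atypical sequences have probability $e^{-\Omega(n)}$. Given a typical $z^n$, the variance of $J$ is $\asymp n$, and each unit interval has
probability $O(n^{-1/2})$. Summing $\bar k$ over unit intervals gives, for typical $z^n$,
\begin{equation}
A\le\sup_va(v)=O\Big(\frac1{1+\rho\sqrt n}+\frac1{1+(1-2\rho)\sqrt n}\Big).
\label{eq:A-upper}
\end{equation}

\subsection{The Case of Small $\rho$}

Let $\rho\le\rho_0$, where the constant $\rho_0\le1/4$ is chosen below, and put $\nu=\rho+n^{-1/2}$.
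The implied constants in this case do not depend on $\rho_0$. By (\ref{eq:L}), $s=\log m(y)+u+O(1)$.

We claim that $A=a(t)+O(n^{-1/2})$ for typical $z^n$. Let $\bar a$ be $a$ with the conditional law of $J$ replaced by the matching Gaussian law,
so that $|a-\bar a|=O(n^{-1/2})$. Differentiating the Gaussian density and using the Cauchy--Schwarz inequality with $k^2\le k$ gives
$|\bar a'|=O(\sqrt{\bar a/n})$. Thus $\sqrt{\bar a}$ is $O(n^{-1/2})$-Lipschitz.
Let $A_1=\max\{A,n^{-1/2}\}$. If $A_1=A$, then $a(t-\log A_1)=A$. Otherwise $a(t-\log A_1)\le n^{-1/2}$, by the monotonicity of (\ref{eq:ratio}).
In both cases $\bar a(t-\log A_1)=A+O(n^{-1/2})=O(A_1)$. Hence
\[
|\bar a(t)-\bar a(t-\log A_1)|=O\Big(\frac{\sqrt{A_1}\,|\log A_1|}{\sqrt n}+\frac{\log^2A_1}n\Big)=O(n^{-1/2}),
\]
which proves the claim.

We average over $z^n$ and apply the Berry--Esseen theorem to $J$. Let $\Gamma$ be Gaussian with mean $s$ and variance $n\sigma^2$, and let $b=s/(\sigma\sqrt n)$.
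Since $\int|k(v)-e^{-\rho v}\mathbf 1[v>0]|\,dv=O(1)$, we obtain
\[
\E A=\E\big[e^{-\rho\Gamma}\mathbf 1[\Gamma>0]\big]+O(n^{-1/2})=e^{-b^2/2}m(y'-b)+O(n^{-1/2}).
\]
The logarithm of the main term is $\log m(y')+\beta(y')b+O(b^2)$.
By (\ref{eq:saddle}), $\log m(y')=\log m(y)+O(\rho)$ and $n^{-1/2}/m(y)=O(\nu)$.
Also $b^2=O(n^{-1/2})$ and $\beta(y')(1+|\log m(y)|)=O(1)$. Therefore
\[
\frac{\E A}{m(y)}=\exp\Big\{\frac{\beta(y')u}{\sigma\sqrt n}\Big\}+O(\nu),
\]
and the exponential is $1+o(1)$.

By (\ref{eq:A-upper}), $A/m(y)$ is bounded on typical sequences, and it is $O(\sqrt n)$ on the others.
On a bounded interval of $r\ge0$ we have $r^{1-\rho}=r+O(\rho)$. So $\E(A/m(y))^{1-\rho}=\E A/m(y)+O(\nu)$.
Choose $\rho_0$ so small that the two error terms $O(\nu)$ total at most $1/2$. Taking logarithms in (\ref{eq:tilted}) gives
\[
\log\frac{G_n(t)}\varepsilon=\rho\big(s-\log m(y)\big)+\frac{\beta(y')u}{\sigma\sqrt n}+O(\nu)=\omega u+O(\nu),
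\qquad\omega=\rho+\frac{\beta(y')}{\sigma\sqrt n}.
\]
Since $\omega\asymp\nu$, the lemma holds in this case.

\subsection{The Case of Large $\rho$}

Let $\rho>\rho_0$, so that $m(y)\asymp n^{-1/2}$. Put $\chi=1-2\rho+n^{-1/2}$ and $\mu=n^{-1/2}/\chi$.
By (\ref{eq:A-upper}), $A=O(\mu)$ on typical sequences.

With probability at least $1/2$, the sequence $z^n$ is typical and $\E[J|z^n]=\E J+O(\sqrt n)$.
We show that $a(v)\ge c_0\mu$ for such $z^n$ and all $|v-t_0|\le\sqrt n$, with a constant $c_0>0$.
If $\rho=1/2$, then $\mu=1$, and $a(v)\ge\frac14\Pr\{J\ge v|z^n\}$ is bounded below because $t_0\le\E J$.
If $\rho<1/2$, let $w=\max\{w_0,\mu\sqrt n\}\le\sqrt n$ with a large constant $w_0\ge1$.
The Berry--Esseen theorem gives $\Pr\{v<J\le v+w|z^n\}=\Omega(w/\sqrt n)$.
On this event $k(v-J)\ge e^{-w_0}/4$, because $(1-2\rho)w\le w_0$. This proves the bound on $a$.

By the monotonicity of (\ref{eq:ratio}), $A\ge c_0\mu$ for these $z^n$. Hence $\E A^{1-\rho}\asymp\mu^{1-\rho}$.
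Substituting $s=\log m(y)+\log\chi+u+O(1)$ and $\mu\asymp m(y)/\chi$ into (\ref{eq:tilted}), we get
\[
\log\frac{G_n(t)}\varepsilon=\rho u-(1-2\rho)\log\chi+O(1)=\rho u+O(1),
\]
since $0\le1-2\rho\le\chi\le2$. The lemma holds with $\omega=\rho$.
\hfill\IEEEQED

\section{Proof of Theorem \ref{thm:quantum}}
\label{app:quantum}

\subsection{Optimality Conditions}

Put $M=e^t$. The program (\ref{eq:sdp}) is convex, its feasible set is compact, and $C_x=0$, $\Pi=1/2$ is strictly feasible.
Let $(C_x,\Pi)$ be optimal, with Lagrange multipliers $A_x\ge0$ and $Y\ge0$, and put $A=\sum_xA_x$.
The Karush--Kuhn--Tucker conditions are
\begin{gather}
\varrho_x=A_x+\frac{YC_x+C_xY}M,\qquad A=Y-Y\Pi-\Pi Y,\label{eq:kkt1}\\
(1-\Pi-C_x)A_x=0,\qquad\gamma:=\frac1M\sum_x\Tr YC_x^2=\Tr Y(\Pi-\Pi^2).\label{eq:kkt2}
\end{gather}
Since $0\le\Pi\le1$, they give
\begin{equation}
G(t)=\Tr A(1-\Pi)+2\gamma\le\Tr A+2\gamma .
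\label{eq:value}
\end{equation}
If $M$ is replaced by $M'$, the Lagrangian with the same multipliers is maximized at $((M'/M)C_x,\Pi)$. Weak duality then gives
\[
G(\log M')\le G(t)+(M'/M-1)\gamma .
\]
Hence $G$ is concave in $e^t$, $\gamma\le G'(t)$, and $G(t+\log2)\le G(t)+G'(t)$.

If $Yv=0$, then (\ref{eq:kkt1}) gives $v^*\varrho_Ev=v^*Av=0$, so $v=0$. Thus $Y>0$.
For an eigenvector $v$ of $\Pi$ with eigenvalue $\pi$, we have $0\le v^*Av=(1-2\pi)v^*Yv$. So $\Pi\le1/2$.
With $\Theta=\Pi(1-\Pi)^{-1}$, it follows that
\begin{equation}
\Tr Y\Theta\le4\gamma,\qquad\Tr A\Theta=\Tr Y(1-2\Pi)\Theta\le\gamma .
\label{eq:theta}
\end{equation}
Let $P_x$ be the projector onto the support of $A_x$. By (\ref{eq:kkt2}), $C_x^2\ge C_xP_xC_x=(1-\Pi)P_x(1-\Pi)$. Summing over $x$ gives
\begin{equation}
\sum_xP_x\le M\Theta .
\label{eq:projectors}
\end{equation}

\subsection{Upper Bound}

Define $B_x$ and $\xi_x$ as in the proof of Theorem~\ref{thm:main}, so that $\E\,d(F|\varrho)=\E\Tr[\sum_x\xi_x\varrho_x]_+$.
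The covariance matrix $\Sigma$ of $(\xi_x)$ has diagonal $N-1$ and non-positive off-diagonal entries. For real $w$, with $|w|$ taken entrywise,
\[
w^{\mathsf T}\Sigma w\le w^{\mathsf T}\Sigma w+|w|^{\mathsf T}\Sigma|w|\le(2N-2)\|w\|_2^2 .
\]
So $\Sigma\le N'$ with $N'=2N-2$, and we can take $N'=N-1$ when all collision probabilities equal $1/N$. For Hermitian $D_x$ this implies
\begin{equation}
\E\Big(\sum_x\xi_xD_x\Big)^2\le N'\sum_xD_x^2 .
\label{eq:operator-variance}
\end{equation}
Let $I$ be the projector onto the positive part of $\sum_x\xi_x\varrho_x$, and put $\Pi'=\E I$ and $D_x=\E\xi_xI$.
Then $D_x=\E[I|B_x=1]-\Pi'\le1-\Pi'$, and by (\ref{eq:operator-variance}),
\[
0\le\E\Big(I-\Pi'-\frac1{N'}\sum_x\xi_xD_x\Big)^2\le\Pi'-\Pi'^2-\frac1{N'}\sum_xD_x^2 .
\]
So $(D_x,\Pi')$ is feasible at $\log N'$, and $\E\,d(F|\varrho)=\sum_x\Tr\varrho_xD_x\le G(\log N')$.

\subsection{Lower Bound}

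Let $r=M/N\le1$, $R=\sum_xB_xP_x$ and $T=1-[1-R]_+^2$. Then $0\le T\le1$ and $T\le2R$.
By (\ref{eq:projectors}) and universality,
\begin{equation}
\E T\le2r\Theta,\qquad\E[R-P_x|B_x=1]\le r\Theta .
\label{eq:means}
\end{equation}
We need an operator union bound in the style of \cite{hn}. Suppose that $B_x=1$ and $P_xv=v$.
Let $R'=R-P_x\ge0$, and let $\Xi$ be the spectral projector of $R$ for $[0,1)$.
Then $[1-R]_+v=\Xi(1-R)v=-\Xi R'v$ and $\Xi R'\Xi\le\Xi R\Xi\le1$. Hence
\[
v^*(1-T)v=\|\Xi R'v\|^2\le v^*R'v .
\]
With (\ref{eq:theta}) and (\ref{eq:means}), this gives
\[
\E\Tr T\sum_x\xi_xA_x=\sum_x\Tr A_x\E[T|B_x=1]-\Tr A\,\E T\ge\Tr A-3r\Tr A\Theta\ge\Tr A-3\gamma .
\]
By (\ref{eq:kkt1}), $\sum_x\xi_x(\varrho_x-A_x)=YW+WY$, where $W=\sum_x\xi_xC_x/M$.
We have $\E\Tr YW^2\le2\gamma/r$ by (\ref{eq:operator-variance}), and $\E\Tr YT^2\le8r\gamma$ by (\ref{eq:theta}) and (\ref{eq:means}).
The Cauchy--Schwarz inequality gives $|\E\Tr T(YW+WY)|\le8\gamma$. Finally, by (\ref{eq:value}),
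\[
\E\,d(F|\varrho)\ge\E\Tr T\sum_x\xi_x\varrho_x\ge\Tr A-11\gamma\ge G(t)-13G'(t).
\]
\hfill\IEEEQED

\end{document}
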